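# LIPSCHITZ SENSITIVITY OF STOCHASTIC PROGRAMS WITH RECOURSE: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of Wang's theorem that the optimal solution, the Lagrange multipliers and the optimal value of a program with complete recourse are locally Lipschitz functions of the parameters of the distribution. The assumptions are that the objective and its gradient are locally Lipschitz, that the constraints are fixed, convex and $C^2$ with independent active gradients, and that a generalized second order condition holds. Adding small exponentials of the binding constraints makes the objective locally strongly convex without moving the solution, so no implicit function theorem is needed. With the second order condition in its strong form, strict complementarity is not needed either.

## 1. INTRODUCTION

Let $\xi(\cdot,\lambda)$ be a family of summable random vectors indexed by $\lambda\in\Lambda\subset R^p$. The associated *programs with recourse* are

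$$P(\lambda):\qquad \text{minimize } Z(x,\lambda)=cx+E\,Q(\xi(\omega,\lambda)-Tx)\quad\text{over } x\in S,$$

where $Q(t)=\inf\{qy \mid Wy=t,\ y\ge 0\}$ and

$$S=\{x\in R^n \mid g_i(x)\le 0,\ 1\le i\le s;\quad g_i(x)=0,\ s<i\le m\}.$$

As in Wang [1], the recourse is complete and $Q$ is finite. Then $Q$ is sublinear, so $Z(\cdot,\lambda)$ is finite and convex. We use no other feature of the recourse model. The optimal value of $P(\lambda)$ is denoted by $\varphi(\lambda)$.

Our purpose is to reprove the main result of [1], Theorem 5.6. It says that the Kuhn-Tucker point of $P(\lambda)$ is locally Lipschitz in $\lambda$, assuming Lipschitz continuity of $Z$ and $\nabla_xZ$, convex $C^2$ constraints with independent active gradients, a second order condition and strict complementarity. Section 2 contains the calculus we need. The theorem is stated and proved in Section 3, and Section 4 gives an example.

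Wang applies the Lipschitz implicit function theorem of Clarke [2] and Pourciau [3] to the Kuhn-Tucker equations. The required nonsingularity of a family of bordered matrices comes from an argument of Fiacco and McCormick [4]. For $C^2$ data, Robinson [5] removed strict complementarity by means of an implicit function theorem for generalized equations. Data with Lipschitz gradients are treated by Klatte, Kummer and Walzebok [6] and by Klatte and Kummer [7], using generalized derivatives of Lipschitz mappings. We therefore claim no novelty for the removal of strict complementarity. Stability of solution sets with respect to distances between probability measures is studied by Römisch and Schultz [8].

The proof below replaces $Z$ by $Z+\varepsilon\sum e^{g_i}$, summed over the equalities and the inequalities with positive multiplier, and leaves $S$ unchanged. For the new objective, existence, uniqueness and the Lipschitz bound follow from compactness and one monotonicity inequality. There is no inverse or fixed point theorem, no bordered matrix, no large penalty parameter, and no preliminary proof that the solutions are continuous.

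The ingredients have a history. The estimate for strongly monotone problems is classical; see Dafermos [9] and, for a variant based on quadratic growth, Drusvyatskiy and Lewis [10]. Exponential and other rescalings of constraints are known to supply curvature in multiplier methods (Bertsekas [11], Polyak [12]). The closest idea is that of a strongly convex minorant which touches the objective at the relevant points. It goes back to Poliquin and Rockafellar [13] and underlies variational strong convexity; see Rockafellar [14] and Benko and Rockafellar [15]. Our contribution is to write down one such minorant explicitly, valid for all nearby $\lambda$, and to read the whole theorem off it. We have not found this argument elsewhere.

## 2. ANALYTICAL PRELIMINARIES

**2.1 Definition.** *Let $f(x,\lambda)\in R^n$ be Lipschitz near $(x^0,\lambda^0)$. The generalized partial derivative $\partial_xf(x^0,\lambda^0)$ is the convex hull of all limits of partial Jacobians $D_xf(x^k,\lambda^k)$, where $(x^k,\lambda^k)\to(x^0,\lambda^0)$ and $f$ is differentiable at $(x^k,\lambda^k)$.*

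This is Definition 5.3 of [1]. Admitting points where only the partial Jacobian exists can only enlarge the set, so our theorem covers that reading as well. Adding a $C^1$ map to $f$ translates $\partial_xf$ by the partial Jacobian of that map.

The next lemma is the usual passage from positive derivatives to monotonicity. The use of Fubini's theorem is as in Clarke [2].

**2.2 Lemma.** *Let $f$ be Lipschitz near $(x^0,\lambda^0)$, and suppose $y^TMy>0$ for all $M\in\partial_xf(x^0,\lambda^0)$ and $y\neq0$. Then there are $\alpha>0$, a closed ball $B$ centered at $x^0$ and an open ball $V$ centered at $\lambda^0$ such that*

$$\langle f(x,\lambda)-f(x',\lambda),\,x-x'\rangle\ge\alpha|x-x'|^2\qquad (x,x'\in B,\ \lambda\in V).$$

*Proof.* There are $\alpha>0$ and an open ball $U$ about $(x^0,\lambda^0)$ such that $y^T(D_xf)y\ge\alpha|y|^2$ for all $y$, wherever $f$ is differentiable in $U$. Otherwise, since the Jacobians are bounded, a subsequence would produce $M\in\partial_xf(x^0,\lambda^0)$ and a unit vector $y$ with $y^TMy\le0$.

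Fix $d\in R^n$ and consider the open set of $(x,\lambda)\in U$ with $(x+d,\lambda)\in U$. By the theorems of Rademacher and Fubini, for almost every such point $f$ is differentiable at $(x+td,\lambda)$ for almost all $t\in[0,1]$. Then

$$\langle f(x+d,\lambda)-f(x,\lambda),d\rangle=\int_0^1d^TD_xf(x+td,\lambda)\,d\;dt\ \ge\ \alpha|d|^2 .$$

By continuity the inequality holds on the whole open set. Take $B\times V\subset U$. □

We also use the textbook first order condition.

**2.3 Multiplier Rule** [16, Theorem 12.1]. *Let $x$ be a local minimizer of $f$ on $S$, with $f$ and the $g_i$ of class $C^1$ near $x$. Suppose the gradients $\nabla g_i(x)$ with $g_i(x)=0$ are linearly independent. Then there is $\mu\in R^m$ such that $\nabla f(x)+\sum_i\mu_i\nabla g_i(x)=0$, with $\mu_i\ge0$ and $\mu_ig_i(x)=0$ for $i\le s$.*

## 3. LIPSCHITZ CONTINUITY OF OPTIMAL SOLUTIONS AND MULTIPLIERS

We collect the inequality and equality multipliers in one vector $w=(u,v)\in R^m$ and put $L(x,w,\lambda)=Z(x,\lambda)+\sum_iw_ig_i(x)$. A *Kuhn-Tucker point* of $P(\lambda)$ is a pair $(x,w)$ with

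$$x\in S,\qquad \nabla_xL(x,w,\lambda)=0,\qquad w_i\ge0\ \text{ and }\ w_ig_i(x)=0\quad(i\le s).$$

Let $(x^0,w^0)$ be a Kuhn-Tucker point of $P(\lambda^0)$, with $\lambda^0$ interior to $\Lambda$. Define

$$I=\{i\mid g_i(x^0)=0\},\qquad J=\{i\mid i>s\ \text{ or }\ w_i^0>0\}.$$

Thus $J\subset I$, and $w_i^0=0$ for $i\notin J$.

**3.1 Theorem.** *Assume*

*(a) $Z$ and $\nabla_xZ$ are Lipschitz in $(x,\lambda)$ near $(x^0,\lambda^0)$;*

*(b) the $g_i$ are $C^2$, convex for $i\le s$ and affine for $i>s$, and the gradients $\nabla g_i(x^0)$, $i\in I$, are linearly independent;*

*(c) $y^TMy>0$ for every $M\in\partial_x(\nabla_xL)(x^0,w^0,\lambda^0)$ and every $y\ne0$ such that $y^T\nabla g_i(x^0)=0$ for all $i\in J$.*

*Then there is a neighborhood $V$ of $\lambda^0$ such that*

*(i) for $\lambda\in V$, the program $P(\lambda)$ has a unique optimal solution $x(\lambda)$ and a unique associated multiplier $w(\lambda)$, and the Kuhn-Tucker point $K(\lambda)=(x(\lambda),w(\lambda))$ is Lipschitz on $V$, with $K(\lambda^0)=(x^0,w^0)$;*

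*(ii) $\varphi$ is Lipschitz on $V$.*

**Remark.** Theorem 5.6 of [1] also assumes strict complementarity, that is, $J=I$. In that case the cone of directions in its second order condition is exactly the subspace in (c). Hence Theorem 3.1 contains it.

*Proof.* Choose $\varepsilon>0$ smaller than every $w_i^0$ with $i\in J$, $i\le s$, and set

$$F(x,\lambda)=Z(x,\lambda)+\varepsilon\sum_{i\in J}e^{g_i(x)} .$$

This function is convex in $x$.

**Step 1. $F$ is strongly convex in $x$ near $(x^0,\lambda^0)$.** Since $g_i(x^0)=0$ for $i\in J$, every element of $\partial_x(\nabla_xF)(x^0,\lambda^0)$ has the form

$$H=N+\varepsilon\sum_{i\in J}\big(\nabla^2g_i+\nabla g_i\nabla g_i^T\big),\qquad N\in\partial_x(\nabla_xZ)(x^0,\lambda^0),$$

with the derivatives of $g_i$ taken at $x^0$. Each term has a nonnegative quadratic form. For $N$ this holds because $\nabla_xZ(\cdot,\lambda)$ is monotone.

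So if $y^THy\le0$, then $y^TNy=0$, and $y^T\nabla^2g_i\,y=0$ and $y^T\nabla g_i=0$ for all $i\in J$. The matrix $M=N+\sum_{i\in J}w_i^0\nabla^2g_i$ belongs to $\partial_x(\nabla_xL)(x^0,w^0,\lambda^0)$ and satisfies $y^TMy=0$. By (c), $y=0$.

Lemma 2.2 now gives $\alpha>0$ and balls $B$, $V$ with

$$\langle\nabla_xF(x,\lambda)-\nabla_xF(x',\lambda),\,x-x'\rangle\ge\alpha|x-x'|^2\qquad(x,x'\in B,\ \lambda\in V).\tag{3.2}$$

We take the balls so small that $Z$ and $\nabla_xZ$ are Lipschitz on $B\times V$, the latter with constant $\ell$. We also arrange that, throughout $B$, the $\nabla g_i$ with $i\in I$ are independent and $g_i<0$ for $i\notin I$.

**Step 2. The minimizer of $F$ is Lipschitz.** For $\lambda\in V$, the function $F(\cdot,\lambda)$ attains its minimum on the compact convex set $S\cap B$. Any minimizer $x$ satisfies

$$\langle\nabla_xF(x,\lambda),\,z-x\rangle\ge0\qquad(z\in S\cap B).\tag{3.3}$$

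Let $x,x'\in S\cap B$ satisfy (3.3) for $\lambda,\lambda'$ respectively. Test each inequality at the other point, add, and use (3.2):

$$\alpha|x-x'|^2\le\langle\nabla_xF(x',\lambda')-\nabla_xF(x',\lambda),\,x-x'\rangle\le\ell\,|\lambda-\lambda'|\,|x-x'|.$$

Thus (3.3) has exactly one solution $x(\lambda)$ in $S\cap B$, and

$$|x(\lambda)-x(\lambda')|\le(\ell/\alpha)\,|\lambda-\lambda'|.\tag{3.4}$$

The Kuhn-Tucker conditions at $\lambda^0$ give

$$\nabla_xF(x^0,\lambda^0)+\sum_{i\in J}(w_i^0-\varepsilon)\nabla g_i(x^0)=0.\tag{3.5}$$

For $z\in S$ and $i\in J$, convexity gives $\langle\nabla g_i(x^0),z-x^0\rangle\le g_i(z)\le0$, with equalities if $i>s$. If $i\le s$, the coefficient $w_i^0-\varepsilon$ is positive. So $x^0$ satisfies (3.3) at $\lambda^0$, and $x(\lambda^0)=x^0$.

Using (3.4), shrink $V$ so that $x(\lambda)$ is interior to $B$. By convexity, $x(\lambda)$ is then the unique minimizer of $F(\cdot,\lambda)$ on all of $S$.

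**Step 3. The added term does not move the solution.** Apply Rule 2.3 to $F(\cdot,\lambda)$ at $x(\lambda)$. It gives a multiplier $\mu(\lambda)$, which vanishes outside $I$. Let $A(x)$ be the matrix with columns $\nabla g_i(x)$, $i\in I$, and let $A^+=(A^TA)^{-1}A^T$, a $C^1$ function on $B$. Then

$$\mu_I(\lambda)=-A^+(x(\lambda))\,\nabla_xF(x(\lambda),\lambda),$$

so $\mu$ is Lipschitz. By (3.5), $\mu_i(\lambda^0)=w_i^0-\varepsilon$ for $i\in J$, and $\mu_i(\lambda^0)=0$ otherwise. Shrink $V$ so that $\mu_i(\lambda)>0$ for all $i\in J$ with $i\le s$. Complementarity and feasibility now give

$$g_i(x(\lambda))=0\qquad(i\in J,\ \lambda\in V).\tag{3.6}$$

At $x(\lambda)$ we therefore have $\nabla_xF=\nabla_xZ+\varepsilon\sum_{i\in J}\nabla g_i$. Put $w_i(\lambda)=\mu_i(\lambda)+\varepsilon$ for $i\in J$, and $w_i(\lambda)=\mu_i(\lambda)$ otherwise. Then $(x(\lambda),w(\lambda))$ is a Kuhn-Tucker point of $P(\lambda)$, it is Lipschitz in $\lambda$, and it equals $(x^0,w^0)$ at $\lambda^0$. The multiplier is unique by linear independence.

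Finally, $e^{g_i}\le1$ on $S$. So for every $z\in S$ other than $x(\lambda)$, Step 2 and (3.6) give

$$Z(z,\lambda)\ \ge\ F(z,\lambda)-\varepsilon|J|\ >\ F(x(\lambda),\lambda)-\varepsilon|J|\ =\ Z(x(\lambda),\lambda).$$

This proves (i). Assertion (ii) follows from $\varphi(\lambda)=Z(x(\lambda),\lambda)$, (a) and (3.4). □

The proof also bounds the Lipschitz constant of $K$. For $x(\lambda)$ the bound is (3.4). For the multipliers, let $a$ and $b$ be a bound and a Lipschitz constant for $A^+$ on $B$, and let $\gamma$ bound $|\nabla_xZ|$ on $B\times V$. From $w_I(\lambda)=-A^+(x(\lambda))\nabla_xZ(x(\lambda),\lambda)$ we obtain

$$|w(\lambda)-w(\lambda')|\le\Big(a\ell+(a\ell+b\gamma)\frac{\ell}{\alpha}\Big)|\lambda-\lambda'|.$$

## 4. AN EXAMPLE

Take $c=(-1,1)$, $T=(1,0)$, $W=(1,-1)$ and $q=(1,1)$, and let $\xi$ be uniform on $[\lambda-1,\lambda+1]$. Then $Q(t)=|t|$ and

$$Z(x,\lambda)=-x_1+x_2+h(x_1-\lambda),\qquad h(t)=\begin{cases}(1+t^2)/2,&|t|\le1,\\ |t|,&|t|>1.\end{cases}$$

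**(1) One constraint.** Let $g_1(x)=x_1^2/2-x_2\le0$. At $\lambda^0=-1$, the point $x^0=0$ with $w_1^0=1$ is a Kuhn-Tucker point, and

$$\partial_x(\nabla_xZ)(x^0,\lambda^0)=\{\operatorname{diag}(\theta,0)\mid 0\le\theta\le1\}.$$

The matrices in (c) are $\operatorname{diag}(1+\theta,0)$. They are singular, but positive on the subspace $y_2=0$, so Theorem 3.1 applies. The matrices $H$ of Step 1 are $\operatorname{diag}(\theta+\varepsilon,\varepsilon)$. The exponential supplies curvature both along the boundary of $S$ and across it. For $\lambda$ near $-1$,

$$x_1(\lambda)=\tfrac12\max(0,1+\lambda),\qquad x_2(\lambda)=\tfrac12x_1(\lambda)^2,\qquad w_1(\lambda)=1 .$$

The solution is Lipschitz but not differentiable at $\lambda^0$.

**(2) A degenerate constraint.** Add $g_2(x)=x_1\le0$. It is active at $x^0$ with multiplier zero, so strict complementarity fails. The set $J$ and the function $F$ are unchanged, and Theorem 3.1 still applies. For $\lambda$ near $-1$ we now have $x(\lambda)=0$ and $w(\lambda)=(1,\max(0,1+\lambda))$.

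## REFERENCES

[1] Wang, J. 1982. Distribution sensitivity analysis for stochastic programs with recourse. IIASA Working Paper WP-82-133.

[2] Clarke, F.H. 1976. On the inverse function theorem. Pacific J. Math. 64, 97-102.

[3] Pourciau, B.H. 1977. Analysis and optimization of Lipschitz continuous mappings. J. Optim. Theory Appl. 22, 311-351.

[4] Fiacco, A.V. and G.P. McCormick. 1968. Nonlinear Programming: Sequential Unconstrained Minimization Techniques. Wiley, New York.

[5] Robinson, S.M. 1980. Strongly regular generalized equations. Math. Oper. Res. 5, 43-62.

[6] Klatte, D., B. Kummer and R. Walzebok. 1989. Conditions for optimality and strong stability in nonlinear programs without assuming twice differentiability of data. IIASA Working Paper WP-89-089.

[7] Klatte, D. and B. Kummer. 2002. Nonsmooth Equations in Optimization. Kluwer, Dordrecht.

[8] Römisch, W. and R. Schultz. 1996. Lipschitz stability for stochastic programs with complete recourse. SIAM J. Optim. 6, 531-547.

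[9] Dafermos, S. 1988. Sensitivity analysis in variational inequalities. Math. Oper. Res. 13, 421-434.

[10] Drusvyatskiy, D. and A.S. Lewis. 2013. Tilt stability, uniform quadratic growth, and strong metric regularity of the subdifferential. SIAM J. Optim. 23, 256-267.

[11] Bertsekas, D.P. 1982. Constrained Optimization and Lagrange Multiplier Methods. Academic Press, New York.

[12] Polyak, R. 1992. Modified barrier functions (theory and methods). Math. Programming 54, 177-222.

[13] Poliquin, R.A. and R.T. Rockafellar. 1998. Tilt stability of a local minimum. SIAM J. Optim. 8, 287-299.

[14] Rockafellar, R.T. 2023. Augmented Lagrangians and hidden convexity in sufficient conditions for local optimality. Math. Programming 198, 159-194.

[15] Benko, M. and R.T. Rockafellar. 2026. Variational sufficiency and solution stability in optimization. arXiv:2602.18796.

[16] Nocedal, J. and S.J. Wright. 2006. Numerical Optimization, 2nd ed. Springer, New York.
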